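\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{The Exact Range of Upper-Tail Universality for\\
Powers and Products of Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\ge2$ and multiply $k$ matrices chosen, with repetition allowed, from a
fixed pool of independent $n\times n$ real or complex Ginibre matrices with
entry variance $1/n$. Whatever the choice, the squared operator norm of the
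product tends to $(k+1)^{k+1}/k^k$. We ask how far above this value the pattern
of repetitions remains invisible. We prove that the probability that the
squared norm exceeds $x$ has the same explicit exponential rate for all
patterns when
\[
  \frac{(k+1)^{k+1}}{k^k}<x\le\frac{k^{k+1}}{(k-1)^k},
\]
and that for every larger $x$ the $k$-th power has a strictly smaller rate than
the product of $k$ independent matrices. At every level, these two products
have the smallest and the largest rate among all patterns. For $k=2$ we find
the whole upper-tail rate of the power in closed form. The proof expresses the
rate as the height of a mountain pass in a finite-dimensional space of
Hessenberg matrices. Its main step is a rigidity theorem for the critical
points of low energy.
\end{abstract}

\section{Introduction}

A power of one non-Hermitian random matrix and a product of independent ones
are hard to tell apart by their singular values. They have the same limiting
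distribution \cite{agt,dp} and the same limiting norm. Xiang, Chen and Zhang
\cite{xcz} proved the latter statement, under a finite fourth moment, for all
products sampled with replacement from a fixed pool of i.i.d.\ matrices.

This universality cannot extend to arbitrarily rare events. A single large
eigenvalue of $X$ is used $k$ times by $X^k$, whereas the factors of an
independent product have to deviate separately. One may therefore ask at which
height the upper tails separate. They could do so immediately above the typical
value. We show that for Gaussian entries their exponential rates agree exactly
on an interval, and we find its endpoint.

Let $X_1,\dots,X_N$ be independent $n\times n$ matrices whose entries are
i.i.d.\ centered Gaussian variables of variance $1/n$. The entries are either
real ($\F=\mathbb R$, $\beta=1$) or circularly symmetric complex
($\F=\mathbb C$, $\beta=2$), and we put $\nu=\beta n/2$. For a word
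$w=w_k\cdots w_1$ in the letters $1,\dots,N$, write
\[
  X_w=X_{w_k}\cdots X_{w_1}.
\]
The integers $k\ge2$ and $N\ge1$ are fixed, and $n\to\infty$.

\subsection{The two roots of the Fuss--Catalan equation}

Define
\[
  \gamma_k=\sqrt{\frac{(k+1)^{k+1}}{k^k}},
  \qquad
  \kappa_k=\sqrt{\frac{k^{k+1}}{(k-1)^k}} .
\]
The first constant is the freeness coefficient of \cite{xcz}, and
$\|X_w\|\to\gamma_k$ in probability for every word of length $k$.

The function $t\mapsto(1+t)^{k+1}/t$ decreases on $(0,1/k]$ and increases on
$[1/k,\infty)$, with minimum $\gamma_k^2$. So for $x>\gamma_k^2$ the equation
\begin{equation}\label{eq:roots}
  (1+t)^{k+1}=xt
\end{equation}
has two positive roots $z=z(x)<1/k<\theta=\theta(x)$. The smaller one is the
generating function of the Fuss--Catalan numbers,
$z(x)=\sum_{m\ge1}\frac1{km+1}\binom{(k+1)m}{m}x^{-m}$. Set
\[
  f(t)=kt-\log t,\qquad I_k(x)=f(\theta)-f(z).
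\]
The level $x=\kappa_k^2$ is the one at which $\theta=1/(k-1)$. In particular
$\kappa_k>\gamma_k$.

\subsection{The Main Results}

All statements concern the Gaussian model above.

\begin{theorem}[Range of universality]\label{thm:main}
For every word $w$ of length $k$ and every $x>\gamma_k^2$, the limit
\[
  \Lambda_w(x)=-\lim_{n\to\infty}\frac1\nu\log\Prob\bigl(\|X_w\|^2\ge x\bigr)
\]
exists. Let $J_k(x)$ denote its value for the power $X_1^k$.
\begin{enumerate}
\item[\textup{(i)}] We have $J_k(x)\le\Lambda_w(x)\le I_k(x)$. If the letters
of $w$ are distinct, then $\Lambda_w(x)=I_k(x)$.
\item[\textup{(ii)}] We have $J_k(x)=I_k(x)$ if and only if $x\le\kappa_k^2$.
\end{enumerate}
\end{theorem}

Thus all words of length $k$ share the rate $I_k$ on
$(\gamma_k^2,\kappa_k^2]$, and at no higher level. The next result shows that
every repetition is eventually detected.

\begin{theorem}[Repeated blocks]\label{thm:blocks}
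Suppose that some block of $m\ge1$ consecutive letters occurs at two different,
possibly overlapping, positions of a word $w$ of length $k$. Then
\[
  \Lambda_w(x)<I_k(x)\qquad\text{for all }x>\frac{(m+1)^{k+1}}{m^k}.
\]
\end{theorem}

For the square we also obtain the rate beyond the transition.

\begin{theorem}[Squares]\label{thm:square}
Let $k=2$, so that $\gamma_2^2=27/4$ and $\kappa_2^2=8$. For $x\ge8$,
\[
  J_2(x)=\sqrt{1+x}-1+\log\frac{\sqrt{1+x}-1}{2}-2z(x)+\log z(x).
\]
In particular $I_2(x)-J_2(x)\sim(x-8)^2/96$ as $x\downarrow8$.
\end{theorem}

\begin{corollary}[Products sampled with replacement]\label{cor:sampled}
Sample the $k$ letters of $w$ uniformly with replacement from
$\{1,\dots,N\}$, independently of the matrices. For $x>\gamma_k^2$, and with
the probability taken over both the letters and the matrices,
$-\nu^{-1}\log\Prob(\|X_w\|^2\ge x)\to J_k(x)$. This is the rate of the
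independent product if and only if $x\le\kappa_k^2$.
\end{corollary}

\subsection{Motivation and Related Work}

The question comes from the universality theorem of \cite{xcz}. For Gaussian
entries the limit $\gamma_k$ also follows from strong convergence
\cite{ht,schultz}. The recent paper \cite{goe} compares the power with the
independent product at the scale of the edge fluctuations, for real Ginibre
matrices. Seleznova and D\"ornemann \cite{sd} show that the two models behave
differently when $k$ grows like $\sqrt n$. In the present paper $k$ is fixed
and the deviation is of order one.

Large deviations of a top eigenvalue go back to Ben Arous, Dembo and Guionnet
\cite{bdg}. For products of independent invariant matrices, Mergny and Potters
\cite{mp} express the rate through two branches of a transform of the limiting
law. The formula for $I_k$ is of that type, and we do not present it as new.
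The closest general work is that of Guionnet, Husson and Reker \cite{ghr} on
large deviations of the largest eigenvalue of a polynomial in Gaussian
matrices. We do not use it, and the existence of a rate is not the point of
Theorem~\ref{thm:main}. What is new, to our knowledge, is the comparison of the
words, the exact agreement of their rates on an interval, and the endpoint
$\kappa_k^2$.

Several tools are borrowed. Testing the matrix against a uniform vector is the
spherical integral method of Guionnet and Husson \cite{gh}. Placing an outlier
at a prescribed level by a continuity argument follows Cook, Ducatez and
Guionnet \cite{cdg}. The Hessenberg model of a Ginibre matrix is classical; see
\cite[Section~4]{cgt}. We also use the deformation argument of Ambrosetti and
Rabinowitz \cite{ar} and the cycle lemma \cite{dm}. Our use of the
Cauchy--Schwarz inequality on convolutions is modeled on Carleman's proof of
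the isoperimetric inequality \cite{carleman}.

\subsection{Proof Roadmap and Paper Structure}

Section~\ref{sec:framework} writes $\Lambda_w$ as the height of a mountain
pass, compares the passes of different words, and deduces
Theorem~\ref{thm:main} from Theorem~\ref{thm:blocks} and a rigidity theorem.
The rigidity theorem is proved in Section~\ref{sec:rigidity}.
Section~\ref{sec:other} proves Theorems~\ref{thm:blocks} and~\ref{thm:square}
and Corollary~\ref{cor:sampled}, and Section~\ref{sec:conclusion} contains
concluding remarks. The appendices prove the mountain pass formula and show
that the pass is attained at a critical point.

\section{The Proof Framework of Theorem~\ref{thm:main}}\label{sec:framework}

Fix $x>\gamma_k^2$ and a word $w$ of length $k$. Its suffixes are
$u_j=w_j\cdots w_1$, $0\le j\le k$.

\subsection{Reduction to a Mountain Pass Problem}

Let $\cW$ be the set of words of length at most $k$. Order it by length, and
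order words of equal length lexicographically, reading from the right. Then
$u<u'$ implies $au<a'u'$ for all letters $a,a'$.

Let $\cA$ be the set of $\F$-valued arrays $A=(A(u',u))$, with $u'\in\cW$ and
$u\in\cW\setminus\{\emptyset\}$, such that $A(u,u)>0$ and $A(u',u)=0$ for
$u'>u$. Let $(e_u)_{u\in\cW}$ be an orthonormal family. An array defines linear
maps
\[
  A_ae_u=\sum_{u'}A(u',au)\,e_{u'},\qquad |u|<k,\quad 1\le a\le N.
\]
Let $G(A)$ be the Gram matrix of the vectors $A_ue_\emptyset$, $u\in\cW$. The
map $A\mapsto G(A)$ is a homeomorphism from $\cA$ onto the positive definite
matrices with $G_{\emptyset\emptyset}=1$. To invert it, realize $G$ by vectors
$v_u$ and write the maps $v_u\mapsto v_{au}$ in the Gram--Schmidt basis of
$(v_u)$.

For a unit vector $v\in\F^n$, let $G(X,v)$ be the Gram matrix of
$(X_uv)_{u\in\cW}$. When it is nonsingular, let $A(X,v)$ be the corresponding
array. With $\iota(t)=t-1-\log t$, put
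\[
  \cC(A)=\sum_{u\ne\emptyset}\iota\bigl(A(u,u)^2\bigr)+\sum_{u'<u}|A(u',u)|^2 .
\]
Taking the $e_u$ to be coordinate vectors of $\F^n$, let $X_a^A$ be the matrix
that agrees with $A_a$ on $\operatorname{span}\{e_u:|u|<k\}$ and with $X_a$ on
the orthogonal complement.

\begin{lemma}[Hessenberg coordinates]\label{lem:arnoldi}
Let $v$ be a unit vector independent of $X$. Then $A(X,v)$ satisfies the large
deviation principle on $\cA$ with speed $\nu$ and good rate function $\cC$.
Given $A(X,v)=A$, the norm $\|X_w\|$ has the law of $\|X_w^A\|$.
\end{lemma}

\begin{proof}
Construct the Gram--Schmidt basis $(\hat e_u)$ of $(X_uv)$ in the order of
$\cW$. The column $au$ of the array consists of the coordinates of
$X_a\hat e_u$. When it is revealed, $X_a$ has been applied only to vectors
orthogonal to $\hat e_u$, so $X_a\hat e_u$ is a fresh Gaussian vector.

Hence the entries of the array are independent. The off-diagonal ones are
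Gaussian with variance $1/n$, and $\beta nA(u,u)^2$ is chi-squared with
$\beta n-O(1)$ degrees of freedom. This gives the large deviation principle.
At the end, the restrictions of the $X_a$ to $\{\hat e_u:|u|<k\}^\perp$ are
still independent and Gaussian. A unitary change of basis gives the last claim.
\end{proof}

Define $y_w(A)=\|A_we_\emptyset\|^2=G(A)_{ww}$ and the energy
\[
  \Phi_x^w(A)=\cC(A)+\log\bigl(x-y_w(A)\bigr)_+\in[-\infty,\infty).
\]
For $t\ge0$, let $S_t$ be the diagonal array with $S_t(u_j,u_j)=\sqrt{1+t}$ for
$1\le j\le k$ and all other diagonal entries equal to $1$. Then
$y_w(S_t)=(1+t)^k$ and $\cC(S_t)=k\iota(1+t)$. While $(1+t)^k<x$, the
derivative of $t\mapsto\Phi^w_x(S_t)$ has the sign of $xt-(1+t)^{k+1}$. So this
function increases strictly on $[z,\theta]$ and then decreases strictly to
$-\infty$. By \eqref{eq:roots},
\begin{equation}\label{eq:values}
  \Phi_x^w(S_z)=f(z),\qquad \Phi_x^w(S_\theta)=f(\theta).
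\end{equation}
Let
\[
  M_w(x)=\inf_\pi\,\max_{A\in\pi}\Phi_x^w(A),
\]
where $\pi$ ranges over the continuous paths in $\cA$ from $S_z$ to
$\{y_w\ge x\}$. The path $t\mapsto S_t$ shows that
\begin{equation}\label{eq:trivial}
  f(z)\le M_w(x)\le f(\theta).
\end{equation}

\begin{theorem}[Mountain pass formula]\label{thm:pass}
The limit $\Lambda_w(x)$ exists and equals $M_w(x)-f(z)$.
\end{theorem}

The proof is in Appendix~\ref{app:pass}.

\subsection{Reduction to the Power}

For the power we may take $N=1$, and an array is then a Hessenberg matrix. Let
$\Omega$ be the set of matrices $H=(H_{ij})$, $0\le i\le k$, $0\le j<k$, with
\[
  \chi_{j+1}:=H_{j+1,j}>0,\qquad h_{ij}:=H_{ij}\ge0\quad(i\le j),\qquad
  H_{ij}=0\quad(i>j+1).
\]
Put $\Pi=\prod_j\chi_j^2$ and $y(H)=\|H^ke_0\|^2$. Writing $\|\cdot\|_2$ for
the Hilbert--Schmidt norm, the energy becomes
\begin{equation}\label{eq:energy}
  \Phi_x(H)=\|H\|_2^2-k-\log\Pi+\log(x-y(H))_+ .
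\end{equation}
Let $H_t$ be the matrix with $h=0$ and all $\chi_j^2=1+t$. Let $M(x)$ be the
infimum of $\max\Phi_x$ over the paths in $\Omega$ from $H_z$ to $\{y\ge x\}$.

\begin{lemma}[Comparison of words]\label{lem:compare}
For every word, $M_w(x)\ge M(x)$, with equality for the power. If the letters
of $w$ are distinct, then $M_w(x)=f(\theta)$.
\end{lemma}

\begin{proof}
Given $A\in\cA$, let $H_{ij}$ be the operator norm of the block of $A$ whose
rows have length $i$ and whose columns have length $j+1$. This defines a
continuous map $\cA\to\Omega$ that sends $S_z$ to $H_z$. The part of $A_a$
leading from length $j$ to length $i$ is a submatrix of that block. The
triangle inequality therefore gives $y_w(A)\le y(H)$.

For $i\le j$, the block contributes its squared Hilbert--Schmidt norm to
$\cC(A)$, which is at least $H_{ij}^2$. For $i=j+1$, the block is square and
triangular. If its singular values are $\sigma_l$, it contributes
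$\sum_l\iota(\sigma_l^2)\ge\iota(H_{ij}^2)$. Thus $\Phi_x^w(A)\ge\Phi_x(H)$,
and $M_w\ge M$. For the power, $\Omega\subset\cA$ gives the reverse inequality.

If the letters are distinct, $\|X_wv\|^2$ is a product of $k$ independent
normalized chi-squared variables. The contraction principle and the
arithmetic--geometric mean inequality give
\[
  \cC(A)\ge\min\Bigl\{\sum_j\iota(t_j):\prod_jt_j=y_w(A)\Bigr\}
  =k\,\iota\bigl(y_w(A)^{1/k}\bigr).
\]
Every path crosses the level $y_w=(1+\theta)^k$, where consequently
$\Phi_x^w\ge f(\theta)$.
\end{proof}

\subsection{To Complete the Proof of Theorem~\ref{thm:main}}

Call $H\in\Omega$ a \emph{critical point} if $y(H)<x$ and all partial
derivatives of \eqref{eq:energy} in the variables $\chi_j,h_{ij}$ vanish at
$H$. The next lemma is proved in Appendix~\ref{app:critical}.

\begin{lemma}[Existence of a pass]\label{lem:critical}
We have $M(x)>f(z)$, and there is a critical point $H\in\Omega$ with
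$\Phi_x(H)=M(x)$.
\end{lemma}

\begin{theorem}[Rigidity]\label{thm:rigid}
Every critical point $H\in\Omega$ with $\Phi_x(H)\le f(1/(k-1))$ is equal to
$H_z$ or $H_\theta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The existence of the limit and part (i) follow from Theorem~\ref{thm:pass},
Lemma~\ref{lem:compare} and \eqref{eq:trivial}. In particular
$J_k(x)=M(x)-f(z)$.

If $x\le\kappa_k^2$, then $1/k<\theta\le1/(k-1)$. As $f$ increases on
$[1/k,\infty)$, we have $M(x)\le f(\theta)\le f(1/(k-1))$. By
Theorem~\ref{thm:rigid}, the critical point of Lemma~\ref{lem:critical} is
$H_\theta$. Hence $J_k(x)=I_k(x)$.

If $x>\kappa_k^2$, apply Theorem~\ref{thm:blocks} to the power, with $m=k-1$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:rigid}}\label{sec:rigidity}

Low energy forces the entries $h_{ij}$ of a critical point to be small. The
critical point equations force them either to vanish or to have a definite
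size. We show that the two bounds are incompatible.

\subsection{The Walk Expansion}

A \emph{walk} is a sequence of integers $\omega=(i_0,\dots,i_k)$ with $i_0=0$
and $0\le i_l\le i_{l-1}+1$. A step $j-1\to j$ is a \emph{rise} and has weight
$\chi_j$. A step $j\to i$ with $i\le j$ is a \emph{jump} of \emph{size} $j-i+1$
and has weight $h_{ij}$. Let $r(\omega)$ be the number of jumps, $d(\omega)$
the sum of their sizes, and $W(\omega)$ the product of all the weights. The
walk ends at $k-d(\omega)$, so
\[
  y=\sum_{d=0}^k\Psi_d^2,\qquad
  \Psi_d=\sum_{d(\omega)=d}W(\omega),\qquad \Psi_0^2=\Pi .
\]
Define a probability measure on walks by
$\mathbf P(\omega)=W(\omega)\Psi_{d(\omega)}/y$. If $n_e$ counts the uses of
the entry $e$, then $H_e\,\partial y/\partial H_e=2y\,\mathbf En_e$.

Let $H$ be a critical point, and put
\[
  T=\frac y{x-y},\qquad p=\mathbf P(d\ge1)=1-\frac\Pi y,\qquad
  \vartheta=T(1-p)=\frac\Pi{x-y}.
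\]
The critical point equations give
\begin{equation}\label{eq:crit}
  \chi_j^2=1+T\,\mathbf En_{\chi_j},\qquad h_{ij}^2=T\,\mathbf En_{h_{ij}} .
\end{equation}
Adding them gives $\|H\|_2^2=k+kT$, and therefore
\begin{equation}\label{eq:level}
  \Phi_x(H)=kT-\log\vartheta=f(\vartheta)+kTp .
\end{equation}
The walk without jumps uses every rise once, and no other walk uses the last
rise. Hence
\begin{equation}\label{eq:ell}
  \chi_j^2\ge\chi_k^2=\ell:=1+\vartheta\qquad(1\le j\le k).
\end{equation}

If $p=0$, then \eqref{eq:crit} gives $H=H_T$, and $T=y/(x-y)$ says that $T$
solves \eqref{eq:roots}. It remains to prove that $p>0$ implies
$\Phi_x(H)>f(1/(k-1))$.

\subsection{The Case $k=2$}\label{sec:two}

Write $a=h_{00}$, $P=a^2+h_{01}\chi_1$ and $Q=a+h_{11}$. Then
$y=P^2+\chi_1^2Q^2+\chi_1^2\chi_2^2$. Put $\mu=1/(x-y)$ and $s=\mu\chi_1^2$.
The equations for $\chi_2$, $h_{01}$ and $h_{11}$ give $s<1$ and
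\[
  \chi_2^2=\frac1{1-s},\qquad P=\frac{a^2}{1-s},\qquad Q=\frac a{1-s}.
\]
So $p>0$ forces $a>0$. The equation for $a$ is $a=2\mu aP+sQ$, which yields
$\mu a^2=\frac12-s$. In particular $s<\frac12$.

The equation for $\chi_1$ is $\chi_1^2-1=\mu sP^2+sQ^2+s\chi_2^2$. After
multiplication by $\mu/s$ it reads
\[
  1-\frac\mu s=1-\frac1{4(1-s)^2}+\frac\mu{1-s},
  \qquad\text{that is,}\qquad \mu=\frac s{4(1-s)}.
\]
Substitution gives $T=\mu y=(1-s)/s>1$, so $\mu=1/(4T)$ and
$\vartheta=\chi_2^2-1=1/T$. Since $x=(1+T)/\mu$, we conclude that
\begin{equation}\label{eq:two}
  x=4T(1+T),\qquad \Phi_x(H)=2T+\log T>2=f(1).
\end{equation}

\subsection{Walk Counting}

Give each jump $e$ a weight $g_e\ge0$. Let $s_d$ be the sum of $g_e^2$ over the
jumps of size $d$, and let $s^{*r}_d$ be the $r$-fold convolution of this
sequence. Let $R_{d,r}$ be the sum, over the walks with $r$ jumps of total size
$d$, of the product of the weights of their jumps.

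\begin{lemma}[Sums over walks]\label{lem:walks}
For $1\le r\le d\le k$,
\[
  R_{d,r}^2\le N_{d,r}\,s_d^{*r},\qquad
  N_{d,r}=\frac{k-d+1}{k+1}\binom{k+1}r\binom{d-1}{r-1}.
\]
Moreover $R_{d,2}^2\le\frac14k^2(d-1)\,s_d^{*2}$.
\end{lemma}

\begin{proof}
Prepend an increment $+1$ to the increments of a walk. The result is a sequence
of $k+1$ integers, each at most $1$, with sum $k+1-d$ and positive partial
sums. Without the condition on partial sums there are
$\binom{k+1}r\binom{d-1}{r-1}$ such sequences with $r$ nonpositive terms. By
the cycle lemma, exactly $k+1-d$ of the $k+1$ cyclic shifts of each have
positive partial sums. So $N_{d,r}$ is the number of walks. A walk is
determined by its ordered list of jumps, and the first bound follows from the
Cauchy--Schwarz inequality.

For the second bound, let $g_{a,i}$ be the weight of the jump of size $a$ that
lands at $i$, where $0\le i\le k-a$. For $a+b=d$, let
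$m_{ab}(i,i')\in\{0,1,2\}$ count the orders in which a walk can make the two
jumps $(a,i)$ and $(b,i')$. Then
\[
  R_{d,2}=\frac12\sum_{a+b=d}\sum_{i,i'}m_{ab}(i,i')\,g_{a,i}\,g_{b,i'} .
\]
Fix $i$. If $(a,i)$ comes first, then $i-b+1\le i'\le k-d$, which allows at
most $k-a-i$ values of $i'$. If it comes second, then $0\le i'\le i+a-1$, which
allows at most $a+i$ values. So the row sums of $m_{ab}$ are at most $k$, and
by symmetry so are its column sums. By the Schur test,
\[
  R_{d,2}\le\frac k2\sum_{a+b=d}\sqrt{s_as_b}\le\frac k2\sqrt{(d-1)s_d^{*2}}.
  \qedhere
\]
\end{proof}

\subsection{The Case $k\ge3$}

Assume that $p>0$ and $\Phi_x(H)\le f(1/(k-1))$. We derive a contradiction in
four steps.

\medskip
\noindent\emph{Step 1: the energy bound.}
By \eqref{eq:level}, $f(\vartheta)<f(1/(k-1))$, so $\vartheta<1/(k-1)$. Put
\[
  \alpha=\frac{k\vartheta}\ell\in(0,1),\qquad t=\frac{k(1-\alpha)}2,\qquad
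  b=\frac{kTp}\ell,\qquad
  q=\frac1{(k-1)\vartheta}=\frac{k-\alpha}{(k-1)\alpha}>1 .
\]
Dividing $kTp\le f(1/(k-1))-f(\vartheta)$ by $\ell$ gives
\[
  b\le\alpha(q-1)-\frac{(k-1)\alpha}k\,q\log q .
\]
Here $\alpha(q-1)=k(1-\alpha)/(k-1)$. The inequality $\log q\ge2(q-1)/(q+1)$
gives $q\log q\ge(q-1)\bigl(1+\frac{q-1}{q+1}\bigr)$, and
\[
  \frac{q-1}{q+1}=\frac{k(1-\alpha)}{k+(k-2)\alpha}\ge\frac t{k-1}.
\]
It follows that $b\le(1-\alpha)(1-t)/(k-1)$. Since $b>0$, we have $0<t<1$ and
\begin{equation}\label{eq:b}
  b\le\frac{2\eta^2}{k(k-1)},\qquad \eta:=\sqrt{t(1-t)}\le\frac12 .
\end{equation}

\medskip
\noindent\emph{Step 2: removing the rises.}
Let $\rho=\mathbf Er/p\in[1,k]$. By \eqref{eq:crit} and \eqref{eq:b},
\[
  \sum_{i\le j}h_{ij}^2=\frac{\ell b\rho}k,\qquad
  \sum_j\Bigl(\frac{\chi_j^2}\ell-1\Bigr)=\frac{b(k-\rho)}k\le\frac{2\eta^2}{k^2}.
\]
Put $B=\Pi/\ell^k$. Then $1\le B\le\exp(2\eta^2/k^2)$. Using
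$\log(1+a)\ge a(1-a)$ with $a=2t/k^2\le t$, we obtain
\begin{equation}\label{eq:B}
  B\le1+\frac{2t}{k^2}=1+\frac{1-\alpha}k,\qquad
  B\le e^{1/18},\qquad \alpha B^2\le\alpha e^{1-\alpha}\le1 .
\end{equation}

A walk with $r$ jumps has $k-r$ rises and uses each rise at most $r+1$ times.
By \eqref{eq:ell}, the product of its squared rise weights is at most
$\ell^{k-r}B^{r+1}=\Pi(B/\ell)^r$. We apply Lemma~\ref{lem:walks} with
$g_e=h_e\sqrt{B/\ell}$. Then
\begin{equation}\label{eq:s}
  s:=\sum_ds_d=\frac{B\rho b}k\le\frac{2B\rho\,\eta^2}{k^2(k-1)}.
\end{equation}
Let $\psi_d=\Psi_d/\sqrt\Pi$, and let $\psi_{d,r}$ be the contribution to
$\psi_d$ of the walks with $r$ jumps. We have just shown that
$\psi_{d,r}\le R_{d,r}$. For the $k$ walks with $d=1$, the product of the
squared rise weights is exactly $\Pi/\ell$. Hence
\begin{equation}\label{eq:psione}
  \psi_1^2\le ks_1/B .
\end{equation}

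For $2\le r\le d$ we have
$N_{d,r+1}/N_{d,r}=\frac{(k+1-r)(d-r)}{r(r+1)}\le\frac{(k-1)(k-2)}{r(r+1)}$.
Therefore, for $r\ge2$,
\begin{equation}\label{eq:ratio}
  N_{d,r}\,s^{r-2}\le N_{d,2}\,\frac{2\zeta^{2(r-2)}}{r!\,(r-1)!},\qquad
  \zeta^2:=(k-1)(k-2)s\le2B\rho\,\eta^2\,\frac{k-2}{k^2}.
\end{equation}
Also $N_{d,2}=\frac k2(k-d+1)(d-1)\le k^3/8$.

\medskip
\noindent\emph{Step 3: the mean number of jumps.}
Put $U=\sum_{d\ge1}\psi_d^2=p/(1-p)=b/\alpha$. The probability of having $r$
jumps of total size $d$ is $(1-p)\psi_d\psi_{d,r}$. The Cauchy--Schwarz
inequality, Lemma~\ref{lem:walks} and \eqref{eq:ratio} give
\[
  (\rho-1)U=\sum_{r\ge2}(r-1)\sum_d\psi_d\psi_{d,r}
  \le s\sqrt{\frac{Uk^3}8}\,\sum_{r\ge2}\sqrt{\frac2r}\,\frac{\zeta^{r-2}}{(r-2)!}
  \le s\sqrt{\frac{Uk^3}8}\;e^\zeta .
\]
Substituting $s=B\rho\alpha U/k$ and using \eqref{eq:b} and \eqref{eq:B}, we
get
\begin{equation}\label{eq:boot}
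  1-\frac1\rho\le\sqrt{\frac{\alpha B^2kb}8}\;e^\zeta\le\frac{\eta\,e^\zeta}{\sqrt8}.
\end{equation}

We use this twice. First, $\rho\le k$ and $B\le1+1/k$ give $\zeta^2\le1/2$ in
\eqref{eq:ratio}. Then \eqref{eq:boot} gives $1-1/\rho\le0.36$, so
$B\rho\le e^{1/18}/0.64<5/3$. Since $(k-2)/k^2\le1/8$, it follows that
\begin{equation}\label{eq:zeta}
  \zeta^2\le\frac{10}3\,\frac{k-2}{k^2}\,\eta^2<\frac19 .
\end{equation}
Now $e^\zeta<\sqrt2$, and \eqref{eq:boot} improves to $1-1/\rho\le\eta/2$. By
convexity of $\eta\mapsto-\log(1-\eta/2)$ on $[0,\frac12]$,
\begin{equation}\label{eq:rho}
  \log\rho\le2\eta\log(4/3)\le0.58\,\eta .
\end{equation}

\medskip
\noindent\emph{Step 4: the total size of the jumps.}
Let $D=\sum_dd\,s_d>0$. Multiply the equation for each jump in \eqref{eq:crit}
by the size of the jump, and add. This gives $\ell D/B=T\,\mathbf Ed$, that is,
\begin{equation}\label{eq:size}
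  \sum_dd\,\psi_d^2=\frac{kD}{\alpha B}.
\end{equation}
For $d\ge2$ write $\psi_d=\psi_{d,1}+\psi_d'$. We know that
$\psi_{d,1}^2\le(k-d+1)s_d$. By \eqref{eq:B},
\[
  (k-d+1)+\alpha(d-1)\le k-(1-\alpha)\le k/B .
\]
So the Cauchy--Schwarz inequality gives
\[
  \psi_d^2\le\frac kB\Bigl(s_d+\frac{(\psi'_d)^2}{\alpha(d-1)}\Bigr).
\]
Inserting this and \eqref{eq:psione} into \eqref{eq:size}, we find
\begin{equation}\label{eq:key}
  (1-\alpha)D\le\sum_{d\ge2}\frac d{d-1}\,(\psi_d')^2 .
\end{equation}

We bound the right side by Minkowski's inequality over $r\ge2$, using
$\sum_dd\,s_d^{*r}=rs^{r-1}D$. For $r=2$ we use the second bound of
Lemma~\ref{lem:walks}. For $r\ge3$ we have $d\ge3$, so
$N_{d,2}/(d-1)\le k(k-2)/2$, and we use \eqref{eq:ratio}. The result is
\begin{equation}\label{eq:final}
  \frac{2t}k=1-\alpha\le\frac{k^2s}2\,(1+\Delta)^2,\qquad
  \Delta=\sqrt{\frac{2(k-2)}k}\,\sum_{r=3}^k\frac{\zeta^{r-2}}{(r-1)!}.
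\end{equation}
By \eqref{eq:zeta}, the term $r=3$ of $\Delta$ is at most
$\sqrt{5/3}\,(k-2)k^{-3/2}\eta$, and each later term is at most $1/9$ times the
previous one. The factor $(k-2)k^{-3/2}$ is largest at $k=6$. Hence
$\Delta\le0.25\,\eta$ for $k=3$, and $\Delta\le0.4\,\eta$ for $k\ge4$.

By \eqref{eq:s} and \eqref{eq:final}, we have
$2(k-1)/k\le B\rho\,(1-t)(1+\Delta)^2$. Take logarithms and use \eqref{eq:B}
and \eqref{eq:rho}:
\[
  \log\frac{2(k-1)}k\le0.58\,\eta+2\Delta-\Bigl(1-\frac2{k^2}\Bigr)t .
\]
For $a_1,a_2>0$, the maximum of $a_1\sqrt{t(1-t)}-a_2t$ on $[0,1]$ is
$\frac12\bigl(\sqrt{a_1^2+a_2^2}-a_2\bigr)$. For $k=3$ take
$(a_1,a_2)=(1.08,\,7/9)$, which bounds the right side by
$0.277<\log(4/3)$. For $k\ge4$ take $(a_1,a_2)=(1.38,\,7/8)$, which bounds it
by $0.380<\log(3/2)$. In both cases we have a contradiction. This proves
Theorem~\ref{thm:rigid}. \qed

\section{The Proofs of Theorems~\ref{thm:blocks} and~\ref{thm:square} and
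Corollary~\ref{cor:sampled}}\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
The assumption on $x$ says that $\theta>1/m$. We bend the path $t\mapsto S_t$
near its highest point.

Choose $i\ge0$ and $d\ge1$ with $j_0:=i+d+m\le k$ and $w_l=w_{l+d}$ for
$i<l\le i+m$. Let $w'$ be obtained from $w$ by deleting
$w_{i+1},\dots,w_{i+d}$, and let $u'_l$ be its suffix of length $l$. Then
$u'_l=u_l$ for $l\le i+m$. For $i+d\le j\le k$ put
\[
  W_j(t)=(1+t)^{(\max(j,j_0)-1)/2}.
\]
Let $E$ be the array with entries $E(u'_{j-d},u_j)=W_j(\theta)$ and all other
entries zero.

For $\delta\ge0$ the array $S_t+\delta E$ is nonnegative. Under the word $w$,
it leads from $e_\emptyset$ to $e_{w'}$ by one route for each $j$: follow
diagonal entries to $e_{u_{j-1}}$, use $\delta E$ to reach $e_{u'_{j-d}}$, and
follow diagonal entries again. The diagonal entries on this route have product
at least $W_j(t)$. Hence
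\[
  y_w(S_t+\delta E)\ge(1+t)^k+\delta^2\Bigl(\sum_jW_j(\theta)W_j(t)\Bigr)^2 .
\]
For $(1+t)^k<x$ this implies
\[
  \Phi_x^w(S_t+\delta E)\le\Phi_x^w(S_t)+\delta^2\Biggl[\sum_jW_j(\theta)^2
  -\frac{\bigl(\sum_jW_j(\theta)W_j(t)\bigr)^2}{x-(1+t)^k}\Biggr].
\]
Put $L=1+\theta$, so that $x-L^k=L^k/\theta$. Because $(m+1)\theta>L$,
\[
  \sum_jW_j(\theta)^2=(m+1)L^{j_0-1}+\frac{L^k-L^{j_0}}\theta>\frac{L^k}\theta .
\]
So the bracket is negative on a small interval around $\theta$. Take a
continuous function $\delta(t)\ge0$ supported in that interval, with
$\delta(\theta)>0$. The path $S_t+\delta(t)E$, $z\le t\le x^{1/k}-1$, lies
strictly below the level $f(\theta)$. Hence $M_w(x)<f(\theta)$, and
Theorem~\ref{thm:pass} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Let $x>8$. By Lemma~\ref{lem:critical} and Theorem~\ref{thm:blocks}, $M(x)$ is
the energy of a critical point and lies strictly between $f(z)$ and
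$f(\theta)$. That point has $p>0$. By \eqref{eq:two},
$M(x)=2T+\log T$ with $T=(\sqrt{1+x}-1)/2$, which gives the formula. At $x=8$
we have $T=\theta=1$, and the formula gives $I_2(8)$.

The derivatives in $x$ of $f(\theta)$ and of $2T+\log T$ are
$\theta/(1+\theta)^2$ and $1/(4T)$. At $x=8$ they are equal, and their own
derivatives are $0$ and $-1/48$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampled}]
The probability is an average over $N^k$ words, one of which is the power.
Its rate is therefore $\min_w\Lambda_w(x)=J_k(x)$. Now apply
Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The two constants come from the same equation \eqref{eq:roots}. The freeness
coefficient $\gamma_k$ corresponds to $t=1/k$, where the local minimum $H_z$
meets the pass $H_\theta$. The constant $\kappa_k$ corresponds to $t=1/(k-1)$,
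where the pass acquires a second descending direction. Up to that level the
optimal Hessenberg matrix is a weighted shift. It describes $k$ equal
stretchings along mutually orthogonal vectors, and on orthogonal vectors one
Gaussian matrix acts as $k$ independent ones do. Above that level it is cheaper
to let the vectors overlap.

Some questions are not settled here. For a word other than a power whose
longest repeated block has length $m\ge1$, we have not decided whether
$\Lambda_w=I_k$ between $\kappa_k^2$ and $(m+1)^{k+1}/m^k$. For $k\ge3$ and
$x>\kappa_k^2$ our formula for $J_k$ is only variational. Non-Gaussian entries
are not treated.

\appendix

\section{The Proof of the Mountain Pass Formula}\label{app:pass}

Let $c_1,\dots,c_N$ be free circular elements of variance one in a
$C^*$-algebra with a faithful trace $\tau$. We write $\operatorname{tr}$ for
the normalized matrix trace, and $Y=X_w^*X_w$.

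We use two standard facts about Ginibre matrices. The first is that
$\operatorname{tr}P(X)\to\tau(P(c))$ in probability for every $*$-polynomial
$P$ \cite{ns,schultz}. The second is Gaussian concentration for Lipschitz
functions \cite{agz}. On the set $\{\max_a\|X_a\|\le K\}$, the function
$\operatorname{tr}P(X)$ is $O(1/n)$-Lipschitz in the standardized entries, so
there it concentrates at speed $n^2$. A diagonal argument therefore gives, for
every $K_0$, a constant $K$ and events $\cE_n$ such that
\[
  \Prob(\cE_n^c)\le e^{-K_0\nu}\quad\text{for large }n,
\]
and such that, on $\cE_n$, we have $\max_a\|X_a\|\le K$ and
$\operatorname{tr}P(X)\to\tau(P(c))$ uniformly, for each $P$. By polynomial
approximation, $P$ may also contain continuous functions of $Y$.

We also use the law of the direction of a centered Gaussian vector in $\F^n$
with covariance $\Sigma$. By integration in polar coordinates, its density with
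respect to the uniform law on the sphere is
\begin{equation}\label{eq:angular}
  (\det\Sigma)^{-\beta/2}\,\langle v,\Sigma^{-1}v\rangle^{-\nu}.
\end{equation}

\begin{lemma}[The tilted Gram matrix]\label{lem:free}
We have $\|c_w\|=\gamma_k$. For $x>\gamma_k^2$ and $u,u'\in\cW$,
\[
  \tau\bigl(c_u(x-c_w^*c_w)^{-1}c_{u'}^*\bigr)=\frac{1+z}x\,G(S_z)_{uu'},
  \qquad \tau\bigl(\log(x-c_w^*c_w)\bigr)=f(z).
\]
\end{lemma}

\begin{proof}
Denote the first trace by $g(u,u')$ and regard it as a power series in $1/x$
without constant term. It vanishes unless $|u|=|u'|$, since the law of $(c_a)$
is invariant under a common rotation. The free Wick formula says that
$\tau(c_aP)=\sum_{P=P_1c_a^*P_2}\tau(P_1)\tau(P_2)$ for monomials $P$. For
$|u|=|u'|=j-1<k$ it gives
\[
  g(au,a'u')=\delta_{aa'}\,g(u,u')
  +\delta_{aw_j}\,g(u,u_{j-1})\,g(w,\,w_k\cdots w_{j+1}a'u').
\]
In addition $x\,g(\emptyset,\emptyset)=1+g(w,w)$. These equations determine all
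coefficients, by induction first on the order in $1/x$ and then on $|u|$.

The claimed matrix is diagonal, with entry $(1+z)^{l+1}/x$ at a word whose
longest common suffix with $w$ has length $l$. Its entry at $w$ is $z$, and it
satisfies the equations. So the two series agree. In particular the moments of
$c_w^*c_w$ are the Fuss--Catalan numbers, whence $\|c_w\|=\gamma_k$, and the
identity holds for all $x>\gamma_k^2$.

Both sides of the second identity have derivative $(1+z)/x$, and both are
$\log x+o(1)$ as $x\to\infty$.
\end{proof}

Below, $v$ is uniform on the sphere and independent of $X$, and $\E_v$ is the
expectation over $v$. We abbreviate $\Phi=\Phi^w_x$ and $M_w=M_w(x)$.

\begin{proof}[Proof of the upper bound on the probability in
Theorem~\ref{thm:pass}]
We may assume that $M_w>f(z)$. Fix $\eps>0$.

\emph{Paths may be stopped early.}
We claim that for some small $\delta>0$, every path from $S_z$ to
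$\{y_w\ge x-\delta\}$ contains a point with $\Phi\ge M_w$. Indeed,
\[
  \frac d{dr}\Phi(e^{r/2}A)\Big|_{r=0}\le\|A\|_2^2-\frac{k\,y_w(A)}{x-y_w(A)},
  \qquad \|A\|_2^2\le2\cC(A)+2|\cW| .
\]
If $\Phi(A)\le M_w$, then $\cC(A)\le M_w-\log(x-y_w(A))$. So for small $\delta$
the derivative is negative whenever $\Phi\le M_w$ and $x-\delta\le y_w<x$.
A path that reached $\{y_w\ge x-\delta\}$ below the level $M_w$ could thus be
continued by scaling to $\{y_w\ge x\}$ below that level. This is impossible,
and the claim follows. Since $\Phi(S_z)<M_w$, it also holds for paths that
start in a small fixed neighborhood of $S_z$.

Identify arrays with their Gram matrices, and set $\cC=+\infty$ on singular
Gram matrices. This extension is continuous with values in $[0,\infty]$,
because the sublevel sets of $\cC$ in $\cA$ are compact. Let
\[
  \mathcal K=\{G:\ G_{ww}\le x-\delta/2,\ \Phi(G)\ge M_w-\eps\}.
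\]

\emph{A large singular value produces a path.}
Fix $X\in\cE_n$ with $\|Y\|\ge x$, and let $\phi$ be a unit top eigenvector of
$Y$. Fix $x_0\in(\gamma_k^2,x)$ and put $R=(x-\min(Y,x_0))^{-1}$. Let $g$ be a
Gaussian vector with covariance $R/n$, and for $\xi\in\F$ let
\[
  v_\xi=\frac{g+\xi\phi}{\|g+\xi\phi\|}.
\]
Bounded quadratic forms in $g$ have variance $O(1/n)$. By
Lemma~\ref{lem:free}, we have in probability, uniformly in $X$,
\[
  \|g\|^2\to\frac{1+z}x,\qquad \langle\phi,g\rangle\to0,\qquad
  G(X,v_0)\to G(S_z).
\]

Suppose that these three quantities are close to their limits. Then
$\|g+\xi\phi\|$ is bounded below, so $\xi\mapsto G(X,v_\xi)$ is Lipschitz with
a fixed constant and takes values in a fixed compact set. The component along
$\phi$ contributes nonpositively to the quadratic form of $x-Y$, so
\[
  x-\|X_wv_\xi\|^2\le\frac{x\|g\|^2}{\|g+\xi\phi\|^2}.
\]
As $\xi$ increases from $0$, the path $G(X,v_\xi)$ therefore reaches
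$\{G_{ww}\ge x-\delta\}$ within a bounded time. By the claim, at or before the
first such time it meets a point with $\Phi\ge M_w$, possibly a singular one.
By uniform continuity of $\min(\Phi,M_w)$ on compact subsets of
$\{G_{ww}\le x-\delta/2\}$, a ball of fixed radius of values $\xi\in\F$ around
that point is mapped into $\mathcal K$.

Consequently, if $\xi$ is an independent standard Gaussian variable in $\F$,
then $G(X,v_\xi)\in\mathcal K$ with probability at least a constant $a_0>0$,
for all large $n$.

\emph{Change of measure.}
For this random $\xi$, the vector $v_\xi$ has the density \eqref{eq:angular}
with $\Sigma=R+n\phi\phi^*$. In an eigenbasis of $Y$ one sees that
$\Sigma^{-1}\ge x-Y$. Also $\det\Sigma\ge\det R=e^{-n(f(z)+o(1))}$ by
Lemma~\ref{lem:free}. Hence
\[
  a_0\le e^{\nu(f(z)+o(1))}\,
  \E_v\Bigl[\mathbf 1_{\mathcal K}(G(X,v))\,(x-\|X_wv\|^2)^{-\nu}\Bigr].
\]
Integrate over $X\in\cE_n\cap\{\|Y\|\ge x\}$. The function $\log(x-G_{ww})$ is
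bounded and continuous on the closed set $\mathcal K$. By
Lemma~\ref{lem:arnoldi} and Varadhan's lemma,
\[
  \limsup_{n\to\infty}\frac1\nu\log\Prob\bigl(\cE_n\cap\{\|Y\|\ge x\}\bigr)
  \le f(z)-\inf_{\mathcal K}\Phi\le f(z)-M_w+\eps .
\]
Take $K_0>M_w-f(z)$ and let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of the lower bound on the probability in
Theorem~\ref{thm:pass}]
Let $\pi$ be a path from $S_z$ to $\{y_w\ge x\}$. By scaling its endpoint we
may assume that it ends in $\{y_w>x\}$, without changing $\max_\pi\Phi$. Let
$\tilde\pi$ be $\pi$ preceded by $S_t$, $0\le t\le z$.

\emph{Planting a singular value.}
Define
\[
  \lambda_n(A)=\E\bigl[\,\|X_w^A\|^2\;\big|\;\max_a\|X_a\|\le3\bigr]\ge y_w(A).
\]
On the conditioning event, whose probability tends to one, $\|X_w^A\|^2$ is
Lipschitz in $(X,A)$ for $A$ in a bounded set. So the functions $\lambda_n$ are
uniformly Lipschitz on bounded sets. Gaussian concentration shows that
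$\|X_w^A\|^2-\lambda_n(A)\to0$ in probability, uniformly on such sets.

Since $A(X,v)\to S_0$ and $\|X_w\|\to\gamma_k$ in probability,
Lemma~\ref{lem:arnoldi} gives $\lambda_n(S_0)\to\gamma_k^2$. Thus for small
$\eps>0$ and large $n$ there is $A_n\in\tilde\pi$ with
$\lambda_n(A_n)=x+\eps$. Pass to a subsequence that realizes
\[
  \underline L=\liminf_{n\to\infty}\frac1\nu\log\Prob(\|Y\|\ge x)
\]
and along which $A_n\to A_*\in\tilde\pi$. Then $A_*\ne S_0$ and
$y_w(A_*)\le x+\eps$. Take $K_0>\cC(A_*)$. For every sufficiently small
neighborhood $\mathcal U$ of $A_*$, Lemma~\ref{lem:arnoldi} gives
\begin{equation}\label{eq:planted}
  \Prob\bigl(A(X,v)\in\mathcal U,\ x\le\|Y\|\le x+2\eps,\ \cE_n\bigr)
  \ge e^{-\nu(\cC(A_*)+o(1))}.
\end{equation}

\emph{Removing the vector.}
Let $x'\ge x+3\eps$. On $\cE_n\cap\{\|Y\|\le x+2\eps\}$, formula
\eqref{eq:angular} and Lemma~\ref{lem:free} give
\[
  \E_v\bigl(x'-\|X_wv\|^2\bigr)^{-\nu}=\det(x'-Y)^{-\beta/2}
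  =e^{-\nu(f(z(x'))+o(1))}.
\]
By Markov's inequality in $v$, the left side of \eqref{eq:planted} is at most
\[
  \Prob(\|Y\|\ge x)\,\bigl(x'-\inf\nolimits_{\mathcal U}y_w\bigr)^\nu\,
  e^{-\nu(f(z(x'))+o(1))}.
\]
Shrinking $\mathcal U$, we obtain
\[
  \underline L\ge f(z(x'))-\Phi^w_{x'}(A_*)\qquad\text{for every }x'\ge x+3\eps .
\]

If $A_*=S_t$ with $0<t\le z(x+3\eps)$, choose $x'$ so that $z(x')=t$. Then
\eqref{eq:values} gives $\underline L\ge0$, which is more than we need.
Otherwise $A_*$ lies on $\pi$ or in $\{S_t:z(x+3\eps)\le t\le z\}$, and we
choose $x'=x+3\eps$. The function $\exp\Phi^w_{x'}(A)$ is jointly continuous in
$(x',A)$. Letting $\eps\downarrow0$ therefore gives
$\underline L\ge f(z)-\max_\pi\Phi$. It remains to optimize over $\pi$.
\end{proof}

\section{The Proof of the Existence of a Pass}\label{app:critical}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
\emph{The point $H_z$ is a strict local minimum.}
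Write $\chi_j^2=(1+z)e^{\xi_j}$. By the walk expansion, the Taylor series of
$\Phi_x$ at $H_z$ has no linear part, and its quadratic part is
\[
  \frac{1+z}2\Bigl[\sum_j\xi_j^2-z\Bigl(\sum_j\xi_j\Bigr)^2\Bigr]
  +\sum_{d=1}^k\Bigl[\sum_{i=0}^{k-d}h_{i,i+d-1}^2
  -\frac z{1+z}\Bigl(\sum_{i=0}^{k-d}h_{i,i+d-1}\Bigr)^2\Bigr].
\]
This is positive definite because $kz<1$. Hence $M(x)>f(z)$.

\emph{Compactness.}
Consider the points of $\Omega$ at which $|\Phi_x-M(x)|\le1$ and
$\|\nabla\Phi_x\|_2\le1$. With $T=y/(x-y)$, the homogeneity of $y$ and the
inequality $y\ge\Pi$ give
\[
  \tfrac12\langle H,\nabla\Phi_x\rangle=\|H\|_2^2-k-kT,\qquad
  T\ge\exp\bigl(\|H\|_2^2-k-\Phi_x(H)\bigr).
\]
So $\|H\|_2$ and $T$ are bounded on this set. Then $x-y=x/(1+T)$ is bounded
below, and by \eqref{eq:energy} so is $\Pi$. The set is therefore compact in
$\Omega$.

\emph{Deformation.}
Suppose that no critical point has energy $M(x)$. By compactness there is
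$\eps>0$ with $f(z)<M(x)-2\eps$ such that $\|\nabla\Phi_x\|_2\ge\eps$ at all
points of $\Omega$ with $|\Phi_x-M(x)|\le2\eps$. Take a Lipschitz function
$0\le\varphi\le1$ that equals $1$ within distance $\eps$ of $M(x)$ and vanishes
beyond distance $2\eps$. The vector field
\[
  -\varphi(\Phi_x)\,\frac{\nabla\Phi_x}{\|\nabla\Phi_x\|_2^2},
\]
extended by zero, is bounded and locally Lipschitz on $\Omega$.

The polynomial $y$ has nonnegative coefficients. Hence
$-\partial\Phi_x/\partial h_{ij}\ge0$ where $h_{ij}=0$, and
$-\partial\Phi_x/\partial\chi_j>0$ where $\chi_j<1$. So the flow of the field
exists for all positive times and preserves $\Omega$. It fixes $H_z$ and every
point of $\{y\ge x\}$. In time $2\eps$ it carries a path with
$\max\Phi_x\le M(x)+\eps$ to a path with $\max\Phi_x\le M(x)-\eps$. This
contradicts the definition of $M(x)$.
\end{proof}

\end{document}
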